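\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\SS{\mathbb{S}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{Sharp Sobolev Approximation by Linearized Shallow Networks\\ with Analytic Activations via the Schwarz Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Li, Mao, and Xu on Sobolev approximation by shallow networks with analytic activations and prescribed inner parameters. A functional that annihilates the network space defines a bounded holomorphic function of the inner parameter. This function vanishes at the prescribed parameters, so by the Schwarz lemma it is exponentially small. Cauchy's estimate and a Fourier cutoff then give the sharp rate
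$$\|f-f_n\|_{H^s(\Omega)}\lesssim n^{-\frac{r-s}{d}}\|f\|_{H^r(\Omega)},\qquad 0\le s\le r.$$
The argument uses no Marcinkiewicz--Zygmund inequality, Jackson theorem, or cubature formula, and Petrushev's lifting theorem is replaced by one application of Bernstein's inequality. It also proves more. The quasi-Chebyshev parameters may be replaced by arbitrary distinct ones, the biases of $\tanh$ need not be bounded, and the estimates for ridge constructions hold in $H^s$ as well as in $L^2$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Fix an activation $\sigma$ and inner parameters $(w_j,b_j)\in\RR^d\times\RR$, $1\le j\le n$. The associated linearized shallow networks are the elements of
\begin{equation}\label{eqn:space}
\spn\{\sigma(w_j\cdot\circ-b_j):1\le j\le n\},
\end{equation}
where $\circ$ stands for the variable. When the inner parameters are free, networks with a continuous nonpolynomial activation are dense \cite{cybenko,leshno}. When they are fixed, one linear space has to serve every target. The theory of widths \cite{pinkus} then shows that the error in $H^s(\Omega)$ over the unit ball of $H^r(\Omega)$, $\Omega\subset\RR^d$, cannot decay faster than $n^{-(r-s)/d}$. The question is which parameter sets attain this order. Mhaskar \cite{mhaskar} attained the optimal order for smooth activations with weights that shrink to the origin. Petrushev \cite{petrushev} showed how to lift optimal univariate spaces to optimal ridge spaces in $L^2$.

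Li, Mao, and Xu \cite{LMX} recently attained the optimal order with parameters spread over fixed intervals. Their Theorem~1 treats tensor grids of quasi-Chebyshev weights, for analytic activations whose Taylor coefficients decay at most exponentially. Their Theorem~2 treats quasi-Chebyshev translates of $\tanh$, and their Corollaries~1 and~2 are ridge versions in $L^2$ with quasi-uniform directions. The proof builds a least-squares interpolation operator from Marcinkiewicz--Zygmund inequalities, estimates it on Bernstein ellipses, and combines it with bounds on Legendre coefficients and a simultaneous Jackson theorem. For $\tanh$, the quasi-Chebyshev property has to be followed through several changes of variables. The corollaries rest on an adaptation of the proof of Petrushev's theorem and on real interpolation.

In this paper we prove all four statements by a shorter argument. Let $\Lambda$ be a functional of norm at most one that annihilates the network space, and consider
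$$F(\omega)=\Lambda\big(\sigma(\omega\cdot\circ)\big).$$
This function is bounded and holomorphic near the parameter set, and it vanishes on a grid with $m$ points per coordinate. Hence it is $O(e^{-cm})$, wherever the points lie. Its Taylor coefficients show that $\Lambda$ is exponentially small on powers of linear forms, and therefore on plane waves of frequency up to a small multiple of $m$. The higher frequencies of $f\in H^r$ contribute $O(m^{-(r-s)})$ in $H^s$, which is the asserted rate. Since zeros are only counted, no condition on spacing appears.

The ingredients are classical. Combining the Hahn--Banach theorem with the zeros of a bounded holomorphic function is the standard way to prove M\"untz's theorem \cite[Chapter~15]{rudin}, and Newman \cite{newman} used Blaschke products to obtain rates in that setting. Duality arguments for the density of networks appear in \cite{cybenko,hornik}. Recovering polynomials by differentiating in the weight is the device of \cite{leshno,mhaskar,LMX}, and \cite{LMX} also uses the fact that translates of $\tanh$ are rational in a suitable variable. Schwarz lemmas for Cartesian products are known from transcendence theory \cite{gramain,waldschmidt}; we prove the version we need by a contour formula of Hermite--Walsh type \cite{walsh}. The norming inequality on the sphere is due to Jetter, St\"ockler, and Ward \cite{JSW}. Our contribution is to combine these tools so that no interpolation operator or quadrature rule has to be constructed.

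Closely related results are due to Fu and Wang \cite{FW}, for sigmoidal activations, and to Bi and Deng \cite{BD}, for Gaussian and $\tanh$-difference activations. Both papers begin, as we do, with the usual Fourier cutoff. They then discretize a ridge integral representation, and obtain the optimal order together with polynomial bounds on the outer coefficients. Their weights grow almost linearly in $m$, so their theorems concern different spaces from those of \cite{LMX} and of this paper.

Section~\ref{sec:preliminaries} reduces the Sobolev estimate to an estimate on powers. Section~\ref{sec:main-results} states the results, Section~\ref{sec:proofs} proves the two theorems, and Section~\ref{sec:conclusion} concludes. The ridge lifting step is proved in Appendix~\ref{app:lifting}.

\section{Preliminaries}\label{sec:preliminaries}

Throughout, $\NN=\{0,1,2,\ldots\}$, the number $r\ge0$ is fixed, and $\ell=\lceil r\rceil$. The set $\Omega\subset\RR^d$ is a bounded domain with a bounded extension operator $H^r(\Omega)\to H^r(\RR^d)$. Targets are real-valued. Constants implied by $\lesssim$ and $\simeq$ may depend on $r$, $s$, the activation, and the fixed sets. They do not depend on $m$, the target, the individual parameters, the functional $\Lambda$, or the exponents $j,k$.

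Let $K\supset\Omega$ be a compact rectangle or a closed ball, with interior $K^\circ$. We work in the complex Banach space $C^\ell(K)$ with the norm
$$\|g\|_K=\max_{|\alpha|\le\ell}\max_{x\in K}|\partial^\alpha g(x)|.$$
Since $K^\circ$ is a bounded Lipschitz domain,
\begin{equation}\label{eqn:embedding}
\|g\|_{H^s(\Omega)}\lesssim\|g\|_{H^\ell(K^\circ)}\lesssim\|g\|_K,\qquad 0\le s\le r.
\end{equation}
Spans are taken over $\CC$. For a finite-dimensional subspace $V\subset C^\ell(K)$, let $V^\perp$ be the set of linear functionals on $C^\ell(K)$ that vanish on $V$ and have norm at most one. The Hahn--Banach theorem gives
\begin{equation}\label{eqn:duality}
\min_{v\in V}\|g-v\|_K=\sup_{\Lambda\in V^\perp}|\Lambda(g)|.
\end{equation}

\begin{definition}[Resolving powers]\label{def:powers}
A sequence of finite-dimensional spaces $V_m\subset C^\ell(K)$ \emph{resolves powers} on $K$ if there are constants $A,c>0$ such that
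\begin{equation}\label{eqn:powers}
\big|\Lambda\big((\theta\cdot\circ)^k\big)\big|\le A^{k+1}e^{-cm}
\end{equation}
for all $m\ge1$, $\Lambda\in V_m^\perp$, $k\in\NN$, and $\theta\in\SS^{d-1}$.
\end{definition}

When $d=1$, this is a bound on $|\Lambda(x^k)|$. The next lemma is the only place where Sobolev functions enter.

\begin{lemma}\label{lem:fourier}
Suppose that the spaces $V_m$ are spanned by real-valued functions and resolve powers on $K\supset\Omega$. Then for every $m\ge1$ and $f\in H^r(\Omega)$ there is a real linear combination $v$ of the functions spanning $V_m$ such that
\begin{equation}\label{eqn:rate}
\|f-v\|_{H^s(\Omega)}\lesssim m^{-(r-s)}\|f\|_{H^r(\Omega)}\qquad\text{for all }0\le s\le r.
\end{equation}
\end{lemma}

\begin{proof}
Extend $f$ to $\RR^d$, put $\lambda=cm/(2A)$, and define
$$g(x)=(2\pi)^{-d/2}\int_{|\xi|\le\lambda}\widehat f(\xi)\,e^{i\xi\cdot x}\,d\xi .$$
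By Plancherel's theorem, $\|f-g\|_{H^s(\RR^d)}\le\lambda^{-(r-s)}\|f\|_{H^r(\RR^d)}$ for $0\le s\le r$.

Let $\Lambda\in V_m^\perp$. The exponential series of $e^{i\xi\cdot\circ}$ converges in $C^\ell(K)$, so \eqref{eqn:powers} gives
$$|\Lambda(e^{i\xi\cdot\circ})|\le\sum_{k\ge0}\frac{|\xi|^k}{k!}A^{k+1}e^{-cm}=Ae^{A|\xi|-cm}\le Ae^{-cm/2},\qquad|\xi|\le\lambda .$$
The integral defining $g$ also converges in $C^\ell(K)$. By the Cauchy--Schwarz inequality,
$$|\Lambda(g)|\lesssim m^{d/2}e^{-cm/2}\|f\|_{L^2(\RR^d)}\lesssim m^{-r}\|f\|_{H^r(\Omega)}.$$
By \eqref{eqn:duality}, some $v\in V_m$ satisfies $\|g-v\|_K\lesssim m^{-r}\|f\|_{H^r(\Omega)}$. Now \eqref{eqn:embedding} and the triangle inequality give \eqref{eqn:rate}. Taking real parts makes the coefficients of $v$ real.
\end{proof}

\subsection{Polynomials at scattered directions}\label{subsec:scattered}

This subsection is needed only for the ridge constructions. Let $d\ge2$. The \emph{mesh norm} $h(\Theta)$ of a finite set $\Theta\subset\SS^{d-1}$ is the largest geodesic distance from a point of the sphere to $\Theta$. We use Bernstein's inequality \cite[Chapter~4]{DL}: a complex trigonometric polynomial $T$ of degree at most $k$ satisfies $\|T'\|_\infty\le k\|T\|_\infty$. The following consequence is from \cite{JSW}, and we include its proof.

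\begin{lemma}\label{lem:norming}
If $P$ is a complex polynomial on $\RR^d$ of degree at most $k$, and $k\,h(\Theta)\le1/2$, then
$$\max_{\SS^{d-1}}|P|\le2\max_\Theta|P|.$$
\end{lemma}

\begin{proof}
Let $|P|$ attain its maximum $M$ over the sphere at $\eta$, and let $\theta\in\Theta$ be nearest to $\eta$. On a great circle through $\eta$ and $\theta$, parametrized by arc length, $P$ is a trigonometric polynomial of degree at most $k$. Hence $|P(\eta)-P(\theta)|\le k\,h(\Theta)M\le M/2$.
\end{proof}

\section{Main results}\label{sec:main-results}

The first theorem concerns tensor grids of weights.

\begin{theorem}\label{thm:analytic}
Let $\sigma$ be holomorphic on an open set $\Omega_\sigma\subset\CC$ containing $0$, and real on $\Omega_\sigma\cap\RR$. Suppose that, for some $C_\sigma,\rho_\sigma>0$,
\begin{equation}\label{eqn:taylor}
\frac{|\sigma^{(k)}(0)|}{k!}\ge C_\sigma\rho_\sigma^{-k},\qquad k\in\NN.
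\end{equation}
Let $K\supset\Omega$ and $K'=I_1'\times\cdots\times I_d'$ be compact rectangles such that
\begin{equation}\label{eqn:range}
0\in K',\qquad\{\omega\cdot x:\omega\in K',\ x\in K\}\subset\Omega_\sigma .
\end{equation}
For each $m\ge1$, let $W_i^{(m)}\subset I_i'$ be any sets of $m$ distinct points, and put $W^{(m)}=W_1^{(m)}\times\cdots\times W_d^{(m)}$. Then the spaces
$$V_m=\spn\{\sigma(\omega\cdot\circ):\omega\in W^{(m)}\}$$
resolve powers on $K$. Consequently, with $n=m^d$, for every $f\in H^r(\Omega)$ there are real numbers $a_\omega$ such that, for all $0\le s\le r$,
$$\Big\|f-\sum_{\omega\in W^{(m)}}a_\omega\,\sigma(\omega\cdot\circ)\Big\|_{H^s(\Omega)}\lesssim n^{-\frac{r-s}{d}}\|f\|_{H^r(\Omega)}.$$
\end{theorem}

The second theorem concerns translates of $\tanh$. The biases are not required to lie in a fixed interval.

\begin{theorem}\label{thm:tanh}
For each $m\ge1$, let $b_1^{(m)},\ldots,b_m^{(m)}$ be any distinct real numbers. Then the spaces
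$$V_m=\spn\{\tanh(\circ-b_j^{(m)}):1\le j\le m\}$$
resolve powers on $[-R,R]$ for every $R>0$. Consequently, for every bounded interval $I$ and every $f\in H^r(I)$ there is $a\in\RR^m$ such that, for all $0\le s\le r$,
$$\Big\|f-\sum_{j=1}^ma_j\tanh(\circ-b_j^{(m)})\Big\|_{H^s(I)}\lesssim m^{-(r-s)}\|f\|_{H^r(I)}.$$
\end{theorem}

For the ridge versions, let $d\ge2$ and $R=\sup_{x\in\Omega}|x|$. Let $\Theta_m\subset\SS^{d-1}$ be finite sets with
\begin{equation}\label{eqn:mesh}
h(\Theta_m)\le H/m
\end{equation}
for a fixed $H>0$, on which the implied constants may depend. If $|\Theta_m|\simeq m^{d-1}$, then the networks below have $n\simeq m^d$ features, and $m^{-(r-s)}\simeq n^{-(r-s)/d}$.

\begin{corollary}\label{cor:analytic}
Let $\sigma$ be as in Theorem~\ref{thm:analytic}. Let $I'$ be a compact interval containing $0$ such that $\{\omega t:\omega\in I',\ |t|\le R\}\subset\Omega_\sigma$, and let $\omega_1^{(m)},\ldots,\omega_m^{(m)}\in I'$ be distinct. For every $f\in H^r(\Omega)$ there are real numbers $a_{\theta j}$ such that, for all $0\le s\le r$,
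$$\Big\|f-\sum_{\theta\in\Theta_m}\sum_{j=1}^ma_{\theta j}\,\sigma\big(\omega_j^{(m)}\theta\cdot\circ\big)\Big\|_{H^s(\Omega)}\lesssim m^{-(r-s)}\|f\|_{H^r(\Omega)}.$$
\end{corollary}

\begin{corollary}\label{cor:tanh}
Let $b_1^{(m)},\ldots,b_m^{(m)}\in\RR$ be distinct. For every $f\in H^r(\Omega)$ there are real numbers $a_{\theta j}$ such that, for all $0\le s\le r$,
$$\Big\|f-\sum_{\theta\in\Theta_m}\sum_{j=1}^ma_{\theta j}\tanh\big(\theta\cdot\circ-b_j^{(m)}\big)\Big\|_{H^s(\Omega)}\lesssim m^{-(r-s)}\|f\|_{H^r(\Omega)}.$$
\end{corollary}

\begin{proof}[Proof of Corollaries \ref{cor:analytic} and \ref{cor:tanh}]
The univariate spaces resolve powers on $[-R,R]$, by Theorem~\ref{thm:analytic} in dimension one and by Theorem~\ref{thm:tanh}, respectively. By Theorem~\ref{thm:lifting} in the appendix, the ridge spaces resolve powers on $\{|x|\le R\}\supset\Omega$. Apply Lemma~\ref{lem:fourier}.
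\end{proof}

\begin{remark}
These four statements contain Theorems~1 and~2 and Corollaries~1 and~2 of \cite{LMX}. A quasi-Chebyshev set consists of distinct points, and the compact inclusion assumed in \cite{LMX} gives \eqref{eqn:range} for the closed rectangles. The closure of any interval containing the projections of $\Omega$ in all directions contains $[-R,R]$. Finally, a quasi-uniform set with $|\Theta_m|\simeq m^{d-1}$ satisfies \eqref{eqn:mesh}. Indeed, its mesh norm is by definition at most a constant times its minimal separation $\varepsilon$, and the disjointness of the caps of radius $\varepsilon/2$ gives $|\Theta_m|\,\varepsilon^{d-1}\lesssim1$.

Theorems~3 and~4 of \cite{LMX} supply examples of activations satisfying the hypothesis \eqref{eqn:taylor}. They play no part in the approximation argument, and we neither use nor reprove them.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

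Both theorems come from one lemma on holomorphic functions with many zeros. In each case it suffices to verify \eqref{eqn:powers}, since Lemma~\ref{lem:fourier} then gives the Sobolev estimate.

\subsection{Analytic functions vanishing on a grid}

\begin{lemma}\label{lem:schwarz}
For $1\le i\le d$, let $U_i\subset\CC$ be bounded, open, and convex, and let $E_i\subset U_i$ be compact. Put $U=\prod_iU_i$ and $E=\prod_iE_i$. There are constants $C,c>0$, depending only on these sets, with the following property. If $F$ is holomorphic on $U$ and vanishes on $Z_1\times\cdots\times Z_d$, where each $Z_i\subset E_i$ consists of $m$ distinct points, then
$$\sup_E|F|\le Ce^{-cm}\sup_U|F|.$$
\end{lemma}

\begin{proof}
Map each $U_i$ conformally onto the unit disc, and then dilate by a factor slightly larger than one. We may thus assume that $U_i$ contains the closed unit disc and that $E_i\subset\{|z|\le\rho\}$ for some $\rho<1$. The Blaschke product
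$$B_i(z)=\prod_{a\in Z_i}\frac{z-a}{1-\bar az}$$
has modulus one on the unit circle $\mathbb T$. On $E_i$ it satisfies $|B_i|\le q^m$, where
$$q=\max_{|z|,|a|\le\rho}\Big|\frac{z-a}{1-\bar az}\Big|<1.$$

Fix $z\in E$. In the closed unit disc, the function
$$\kappa_i(\zeta)=\frac{1-B_i(z_i)/B_i(\zeta)}{\zeta-z_i}=\frac{B_i(\zeta)-B_i(z_i)}{\zeta-z_i}\cdot\frac1{B_i(\zeta)}$$
is holomorphic except for poles of order at most one at the points of $Z_i$. By the residue theorem in each variable, $\int_{\mathbb T^d}F(\zeta)\prod_i\kappa_i(\zeta_i)\,d\zeta_i$ is a linear combination of the values of $F$ on $Z_1\times\cdots\times Z_d$, and so it is zero. Subtracting it from Cauchy's formula gives
$$F(z)=\frac1{(2\pi\mathrm i)^d}\int_{\mathbb T^d}F(\zeta)\bigg[1-\prod_{i=1}^d\Big(1-\frac{B_i(z_i)}{B_i(\zeta_i)}\Big)\bigg]\prod_{i=1}^d\frac{d\zeta_i}{\zeta_i-z_i}.$$
The bracket has modulus at most $(1+q^m)^d-1\le2^dq^m$. Hence $|F(z)|\le2^d(1-\rho)^{-d}q^m\sup_U|F|$.
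\end{proof}

\subsection{Proof of Theorem \ref{thm:analytic}}

\begin{proof}
For $\delta>0$, put
$$U_i=\{z\in\CC:\dist(z,I_i')<2\delta\},\qquad E_i=\{z\in\CC:\dist(z,I_i')\le\delta\}.$$
By \eqref{eqn:range} and compactness, we can fix $\delta$ so small that $\omega\cdot x\in\Omega_\sigma$ for all $\omega\in\overline U$ and $x\in K$. Since $\partial_x^\alpha\sigma(\omega\cdot x)=\omega^\alpha\sigma^{(|\alpha|)}(\omega\cdot x)$, the map $\omega\mapsto\sigma(\omega\cdot\circ)$ is then bounded and holomorphic from $U$ into $C^\ell(K)$.

Let $\Lambda\in V_m^\perp$ and $F(\omega)=\Lambda(\sigma(\omega\cdot\circ))$. Then $F$ is holomorphic on $U$, is bounded independently of $\Lambda$, and vanishes on $W^{(m)}$. Lemma~\ref{lem:schwarz} gives $|F|\lesssim e^{-cm}$ on $E$.

Let $\theta\in\SS^{d-1}$. Since $0\in K'$, we have $z\theta\in E$ for all complex $|z|\le\delta$. Near $z=0$,
$$F(z\theta)=\sum_{k\ge0}\frac{\sigma^{(k)}(0)}{k!}\,\Lambda\big((\theta\cdot\circ)^k\big)\,z^k .$$
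Cauchy's estimate on $|z|=\delta$ and \eqref{eqn:taylor} now yield
$$\big|\Lambda\big((\theta\cdot\circ)^k\big)\big|\lesssim(\rho_\sigma/\delta)^ke^{-cm},\qquad k\in\NN,$$
which is \eqref{eqn:powers}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tanh}}

\begin{proof}
Let $K=[-R,R]$, $u(x)=\tanh x$, and $\tau=\tanh R<1$, so that $\|u^j\|_K\lesssim(1+j)^\ell\tau^j$. For complex $|\beta|<1/\tau$, define
\begin{equation}\label{eqn:phi}
\phi_\beta=\frac{u-\beta}{1-\beta u}=u-\sum_{j\ge0}\beta^{j+1}(1-u^2)u^j .
\end{equation}
The series converges in $C^\ell(K)$, locally uniformly in $\beta$. By the addition formula, $\phi_{\tanh b}=\tanh(\circ-b)$ for every real $b$.

Fix $1<\rho<\rho'<1/\tau$, and let $\Lambda\in V_m^\perp$. The function $F(\beta)=\Lambda(\phi_\beta)$ is holomorphic on $U=\{|\beta|<\rho'\}$ and is bounded there independently of $\Lambda$. It vanishes at the $m$ distinct points $\tanh b_j^{(m)}$, all of which lie in $E=\{|\beta|\le\rho\}$. Lemma~\ref{lem:schwarz} gives $|F|\lesssim e^{-cm}$ on $E$. By \eqref{eqn:phi} and Cauchy's estimate on $|\beta|=\rho$,
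$$\big|\Lambda\big((1-u^2)u^j\big)\big|\lesssim\rho^{-j}e^{-cm},\qquad j\in\NN.$$

For $k\in\NN$, expand
$$\frac{(\artanh w)^k}{1-w^2}=\sum_{j\ge0}\gamma_{kj}w^j,\qquad|w|<1.$$
All $\gamma_{kj}$ are nonnegative, because $\artanh w$ and $(1-w^2)^{-1}$ have nonnegative Taylor coefficients. Substituting $w=u(x)$ gives $x^k=\sum_j\gamma_{kj}(1-u^2)u^j$, with convergence in $C^\ell(K)$ since $\tau<1$. Therefore
$$|\Lambda(x^k)|\lesssim e^{-cm}\sum_{j\ge0}\gamma_{kj}\rho^{-j}=\frac{(\artanh\rho^{-1})^k}{1-\rho^{-2}}\,e^{-cm},$$
which is \eqref{eqn:powers}. For the Sobolev estimate, choose $R$ with $I\subset[-R,R]$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The sharp rates of \cite{LMX} follow from counting the zeros of a bounded holomorphic function. They depend on the number of distinct weights or biases, and not on their spacing. Although the proof uses duality, the approximant can be chosen linearly in $f$: by \eqref{eqn:embedding}, in Lemma~\ref{lem:fourier} one may take $v$ to be the $H^\ell(K^\circ)$-orthogonal projection of $g$ onto $V_m$. We give no bound on the outer coefficients. No bound can be uniform over all the parameter sets allowed here, because the parameters may nearly coincide. Their spacing therefore still matters for conditioning, a question that \cite{LMX} also leaves open.

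\section{Appendix: Ridge lifting with scattered directions}\label{app:lifting}

The following statement takes the place of the lifting theorem of \cite{petrushev}. Its proof is short because the univariate spaces are exponentially accurate on powers, so that losses of size $A^k$ do no harm.

\begin{theorem}\label{thm:lifting}
Let $d\ge2$. Suppose that the spaces $X_m$ resolve powers on $[-R,R]$ and that the sets $\Theta_m\subset\SS^{d-1}$ satisfy \eqref{eqn:mesh}. Then the spaces
$$Y_m=\spn\{v(\theta\cdot\circ):v\in X_m,\ \theta\in\Theta_m\}$$
resolve powers on the ball $\{x\in\RR^d:|x|\le R\}$.
\end{theorem}

\begin{proof}
Let $A,c$ be the constants in \eqref{eqn:powers} for $X_m$, and fix $\Lambda\in Y_m^\perp$ and $k\in\NN$. The function $P(\theta)=\Lambda((\theta\cdot\circ)^k)$ is a polynomial in $\theta$ of degree at most $k$.

For $\theta\in\SS^{d-1}$, the functional $\Lambda_\theta(v)=\Lambda(v(\theta\cdot\circ))$ on $C^\ell([-R,R])$ has norm at most one, because $\partial_x^\alpha v(\theta\cdot x)=\theta^\alpha v^{(|\alpha|)}(\theta\cdot x)$. Moreover, $P(\theta)=\Lambda_\theta(t^k)$. If $\theta\in\Theta_m$, then $\Lambda_\theta\in X_m^\perp$, and hence $|P(\theta)|\le A^{k+1}e^{-cm}$.

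If $k\le m/(2H)$, Lemma~\ref{lem:norming} gives $|P|\le2A^{k+1}e^{-cm}$ on the whole sphere. If $k>m/(2H)$, put $A_1=2^\ell\max\{1,R\}$ and use the trivial bound
$$|P(\theta)|\le\|t^k\|_{[-R,R]}\le k^\ell\max\{1,R\}^k\le A_1^k\le(eA_1)^ke^{-m/(2H)},\qquad\theta\in\SS^{d-1}.$$
Thus $Y_m$ satisfies \eqref{eqn:powers} with the constants $\max\{2A,eA_1\}$ and $\min\{c,1/(2H)\}$.
\end{proof}

\end{document}
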